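# Optimal trajectories on stratified domains with Cantor sets of switching times

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a control system on a stratified domain, the times at which a trajectory changes stratum form a closed, nowhere dense set. We show that for optimal trajectories this set can have positive measure, even with algebraic data. First, we construct a minimum time problem on a polyhedral stratification of $\mathbb R^8$, given on each stratum by a uniformly elliptic, direction-dependent Riemannian metric with rational coefficients. For an open set of endpoints, the switching times of every optimal trajectory fill all but an arbitrarily small fraction of the travel time. Second, we construct one polynomial single-input system, not controllable, for which every Cantor set with endpoints $0$ and $1$ is the singular set of a unique time-optimal control. Thus the open dense set in Sussmann's regularity theorem for analytic systems can have arbitrarily small measure. With two inputs, one component of the optimal control can be any measurable function on the Cantor set with values in $[-1,1]$.

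*Mathematics Subject Classification.* Primary: 49N60; Secondary: 49J15, 49L20.

*Key words and phrases.* Stratified domain, minimum time problem, Zeno trajectory, regularity of optimal controls.

## 1. Introduction

Control problems on stratified domains were introduced by Bressan and Hong [10]. The state space is a finite disjoint union of embedded submanifolds,
$$\mathbb R^N=\mathcal M_1\cup\dots\cup\mathcal M_M ,$$
where a stratum which meets the closure of another one is contained in that closure. Each stratum has its own compact convex velocity sets $F_j(x)$. A trajectory satisfies $\dot x\in F_j(x)$ at a.e. time for which $x\in\mathcal M_j$. For minimum time problems, the assumptions of [10] amount to the following.

**(H1)** The set $F_j(x)$ is tangent to $\mathcal M_j$. It has the form $f_j(x,A_j)$, with $A_j$ compact and $f_j$ continuous, Lipschitz in $x$.

**(H2)** For every $x\in\mathcal M_j$,
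$$T_x\mathcal M_j\cap\bigcap_{\varepsilon>0}\overline{\rm co}\bigcup\big\{F_i(x')\,;\ x'\in\mathcal M_i,\ |x'-x|<\varepsilon\big\}=F_j(x).$$

Under these assumptions, a target which can be reached can be reached in minimum time [10, Theorem 1 and Example 1].

We call $t$ a *switching time* of a trajectory if the stratum containing $x(\cdot)$ is not constant on any neighborhood of $t$. The switching times form a closed set. This set is nowhere dense, because on any open interval a time when the dimension of the stratum is maximal is not a switching time.

The main difficulty in [10] is that an optimal trajectory may have infinitely many switching times. Later work either deals with such trajectories indirectly [6, 7] or excludes them by hypothesis [5]. With $C^\infty$ data, one can build any closed set into the coefficients. The real question is what happens for analytic or algebraic data, where one hopes for a regular synthesis. Must the switching set then be countable, or at least negligible? Barles, Briani and Trélat [5, §2.5] note that they know of no regional or hybrid problem whose optimal trajectory has a fractal switching set.

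We answer the question in the negative, in two settings.

**Riemannian travel times.** Suppose each $F_j(x)$ is the unit ball of a Riemannian metric on $\mathcal M_j$. This is the highway problem of [10], with speeds that may depend on the direction. The system is controllable and its velocity sets are strictly convex. For a single stratum with a complete analytic metric, optimal trajectories are analytic and the distance is subanalytic [17].

Theorem 1 exhibits such a problem with polyhedral strata and rational coefficients, satisfying (H1) and (H2), whose optimal trajectories switch on a set of positive measure. Its minimum time function is not definable in any o-minimal structure.

The mechanism is a resonance. A traveler can leave a straight highway and gain a little time on a detour. During the detour two rotors turn, with a frequency ratio determined by the position on the highway. The way back is open only when both rotors have completed whole turns. Profitable detours therefore occur near all rational ratios, while at Diophantine ratios the traveler must be on the highway.

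**Polynomial systems.** The same question arises without strata. Sussmann [15] proved that, if a real analytic problem has an optimal control, then it has one which is analytic on an open dense set of times. He also showed that for $C^\infty$ systems any measurable control can be the only one joining two given points. To our knowledge, it was not known whether the exceptional set in the analytic case must be countable or negligible.

Theorem 2 shows that it can be any Cantor set with endpoints $0,1$, for one fixed polynomial system $\dot x=f(x)+ug$, $|u|\le1$. As in Sussmann's smooth example, the optimal trajectory is the only one joining its endpoints.

**Earlier work.** Geodesics around an analytic obstacle with smooth boundary switch finitely often [3]. Countable accumulations of switchings occur in Fuller's problem and are stable in high dimension [13]. The chaotic syntheses of [18] contain Cantor families of such trajectories. For generic smooth single-input systems, time-optimal controls are smooth outside a countable set [8]. For bracket generating single-input systems, the switching set of an optimal bang-bang control is not a Cantor set [2]. The single-input control of Theorem 2 is not bang-bang, and our systems are not generic. A failure of subanalyticity for the inner distance of a singular subanalytic set is given in [19].

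We borrow several ideas. Piecewise constant systems can perform unboundedly many operations in short time by shrinking the state [4]. Solutions of an algebraic differential equation can be assembled from bumps [14]. Finitely many real parameters in such an equation can store infinite information [9, 11]. Finally, the derivatives of a generic scalar output determine the state [1, 16]; Lemma 7 is an algebraic form of this fact.

The stratified problem is constructed in Section 2, and its optimal trajectories are studied in Section 3. Section 4 treats polynomial systems and can be read independently.

## 2. A Riemannian problem on a stratified domain

### 2.1. Strata and velocity sets

Consider the seven-dimensional space
$$Z\doteq\Big\{z=(z_1,z_2,z_3,w^1,w^2)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^3\,;\ \ w^i_0+w^i_1+w^i_2=z_1+z_2,\ \ i=1,2\Big\},$$
with the Euclidean norm of $\mathbb R^9$, and set $r\doteq z_1+z_2$. A *cell* is a nonempty subset of $Z$ defined by prescribing the sign ($+$, $-$ or $0$) of each of the nine coordinates. Our state is $x=(y,z)\in\mathbb R\times Z\simeq\mathbb R^8$. The strata are the sets $\mathbb R\times G$, with $G$ a cell. The highway is the stratum $Y\doteq\mathbb R\times\{0\}$.

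We call $w^1,w^2$ the *rotors*, and read their lower indices modulo 3. The rotor $w^i$ is *parked* if $w^i=(r,0,0)$. It is *on edge $l$* if $w^i_l>0$, $w^i_{l+1}>0$ and $w^i_{l+2}=0$. Set
$$\omega_1\doteq1,\qquad \omega_2(y)\doteq1+\frac1{1+y^2}.$$

The cell $\{0\}$ and the cells in the following table are called *fast*. All other cells are *slow*. Each cell $G$ carries a tangent vector $f_G(y)\in Z$, which is zero if $G$ is slow or $G=\{0\}$.

| type | $(z_1,z_2,z_3)$ | both rotors | first three components of $f_G$ |
|---|---|---|---|
| I | $z_1>0,\ z_2=z_3=0$ | parked | $(1,0,0)$ |
| II | $z_1\ge0,\ z_2>0,\ z_3=0$ | on edges | $(0,1,0)$ |
| III | $z_1>0,\ z_2\ge0,\ z_3>0$ | parked | $(-1,0,1)$ |
| IV | $z_1=0,\ z_2>0,\ z_3>0$ | parked | $(0,-1,1)$ |
| V | $z_1=z_2=0,\ z_3>0$ | parked | $(0,0,-1)$ |

The remaining components of $f_G$ are as follows. A parked rotor stays parked. A rotor on edge $l$ moves according to
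$$\dot w^i_l=-\omega_i,\qquad \dot w^i_{l+1}=1+\omega_i,\qquad \dot w^i_{l+2}=0. \tag{1}$$

For a vector $(\eta,\zeta)$ tangent to $\mathbb R\times G$, define
$$\|(\eta,\zeta)\|^2\doteq\kappa_G\,\eta^2+\varepsilon_G\,|\zeta-\eta f_G(y)|^2 .$$
Here $\varepsilon_G>0$, while $\kappa_G=1$ on fast cells and $\kappa_G>1$ on slow cells. Let $B_G(y)$ be the unit ball of this norm. The velocity sets are
$$F_G(y,z)\doteq\frac{B_G(y)}{1-\gamma(z)},\qquad \gamma(z)\doteq\frac{|z|^6\,\big(z_1z_2z_3-|z|^4\big)}{4(1+|z|^2)^5}. \tag{2}$$

The function $\gamma$ is Lipschitz, with $|\gamma|\le1/2$. Hence (H1) holds, and the metrics are uniformly equivalent to the Euclidean one. Any Lipschitz curve can be traveled, in time $\int(1-\gamma)\|\dot x\|\,dt$. We write $T(x,x')$ for the minimum time from $x$ to $x'$.

If $(\eta,\zeta)\in B_G(y)$, then $\eta\le1$ and
$$|\zeta-f_G(y)|+\mathbf 1_{\{G\text{ slow}\}}\le C_G\sqrt{1-\eta}. \tag{3}$$
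Indeed, on a fast cell $\varepsilon_G|\zeta-\eta f_G|^2\le2(1-\eta)$, and on a slow cell $\eta\le\kappa_G^{-1/2}$.

**Lemma 1.** *The constants $\kappa_G,\varepsilon_G$ can be chosen so that (H2) holds.*

*Proof.* **1.** (A separating form). Write $G'>G$ if $G'\ne G$ and $G\subset\overline{G'}$. We claim that for each cell $G\neq\{0\}$ there is a linear form $\Lambda$, vanishing on $G$, such that every fast cell $G'>G$ satisfies
$$\Lambda f_{G'}\ge1,\qquad\text{or else}\qquad G\text{ is fast and }f_{G'}=f_G. \tag{4}$$
We can assume that such a cell $G'$ exists. There are three cases.

- *$z_3>0$ on $G$.* Then $G$ has type III, IV or V. Take respectively $\Lambda=0$, $-z_1$, $-z_1-z_2$.
- *$z_2=z_3=0$ on $G$.* Then $z_1>0$, and $G'$ has type II or III. Take $\Lambda=z_2+z_3$.
- *$z_3=0<z_2$ on $G$.* If both rotors are on edges, then $G$ and $G'$ have type II and $f_{G'}=f_G$. Otherwise some rotor $w^i$ has only one nonzero component $w^i_l$. Take $\Lambda=w^i_{l+1}-w^i_{l-1}+z_3$.

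**2.** (Induction). We choose the constants by decreasing dimension of $G$. It suffices that $B_G$ contain every convex combination
$$(\eta,\zeta)=\sum_{G'>G}\mu_{G'}(\eta_{G'},\zeta_{G'}),\qquad(\eta_{G'},\zeta_{G'})\in B_{G'},$$
which is tangent to $\mathbb R\times G$. This is clear for $G=\{0\}$.

Otherwise, assume by symmetry that $\eta\ge0$, and put $e=1-\eta$. By (3) and the Cauchy–Schwarz inequality, the slow cells have total weight $O(\sqrt e)$, and
$$\zeta=\sum\mu_{G'}f_{G'}+O(\sqrt e).$$
Since $\Lambda\zeta=0$, the cells with $\Lambda f_{G'}\geq1$ also have total weight $O(\sqrt e)$. These bounds are uniform in $y$.

If $G$ is slow, by (4) all cells have now been counted. Hence $e$ is bounded below, and we can take $\kappa_G$ close to 1 and $\varepsilon_G$ small. If $G$ is fast, we obtain $|\zeta-\eta f_G|^2\le Ce\le C(1-\eta^2)$, and we take $\varepsilon_G\le1/C$. □

From now on these constants are fixed. The letters $c,C$ denote positive constants which may change from line to line.

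### 2.2. Profitable detours

For a rotor on edge $l$, define its phase
$$\theta_i\doteq\frac13\left(l+\frac{\log\big[(1+\omega_i)r/(w^i_l+\omega_ir)\big]}{\log(1+1/\omega_i)}\right)\in\mathbb R/\mathbb Z .$$
These formulas agree at the ends of the edges, and give $\theta_i=0$ for a parked rotor. Thus $\theta_i$ is a Lipschitz function of $\omega_i$ and of the point $w^i/r$ on the boundary of the unit triangle. We extend it to a neighborhood of this boundary by radial projection from the barycenter.

If $\omega_i$ is frozen, the quantity $w^i_l+\omega_ir$ is conserved by (1). Hence, along $\dot z=f_G$ in a cell of type II, with $|\dot y|\le1$,
$$\dot\theta_1=\frac1{r\log8},\qquad\dot\theta_2=\frac{\Omega(y)}{r\log8}+O(1),\qquad\Omega(y)\doteq\frac{\log2}{\log(1+1/\omega_2(y))}. \tag{5}$$
The function $\Omega$ is Lipschitz, and $\Omega'(y)\ne0$ for $y\neq0$.

**Lemma 2.** *For all $y<y'$ one has $T\big((y,0),(y',0)\big)<y'-y$.*

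*Proof.* Choose a nonzero $\bar y\in\,]y,y'[$ for which $\Omega(\bar y)=p/q$ is rational. Let $r_0>0$ be small and $R=8^qr_0$. Starting at $(y_0,0)$ with $y_0$ near $\bar y$, follow $dz/dy=f_G$ through type I until $r=r_0$, and then through type II until $r=R$.

By (5), the first rotor makes exactly $q$ turns. The second makes $q\,\Omega(y_0)+O(qR)$ turns, a number which depends continuously on $y_0$. For small $r_0$ we can choose $y_0$ so that this number is $p$. Both rotors are then parked, and we return to $Y$ through types III, IV, V.

Along this loop $y$ increases by $3R$, and the travel time is $3R-\int\gamma\,dy$. We have $z_1z_2z_3\geq0$ throughout. On the arc of type III, whose length is $r_0$, we have $z_2=R-r_0$ and $z_1+z_3=r_0$. Therefore
$$\int\gamma\,dy\ge c_qR^{10}-CR^{11}>0$$
for $R$ small. The rest of the trip is made along $Y$ at unit speed. □

## 3. Switching sets of positive measure

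**Theorem 1.** *Consider the minimum time problem with velocity sets (2). For a.e. $y_*\in\mathbb R$ and every $\varepsilon>0$, the following holds for all sufficiently small $\ell>0$.*

*(i) If $|x^\pm-(y_*\pm\ell,0)|\le\ell^{100}$, then every optimal trajectory from $x^-$ to $x^+$ lies on $Y$ for a closed, nowhere dense set of times of measure at least $(1-\varepsilon)\,T(x^-,x^+)$. All of these times are switching times.*

*(ii) The function $y\mapsto T\big((y_*-\ell,0),(y,0)\big)$ on $[y_*-\ell,y_*+\ell]$ is not definable in any o-minimal expansion of the real field. In particular, it is not subanalytic.*

Since the system is controllable, a trajectory need not follow the vectors $f_G$. We first show that curves which follow them approximately still obey the resonance condition.

### 3.1. Curves with small defect

In this section curves are parametrized so that $\|\dot x\|=1$. The *defect* is $e(t)\doteq1-\dot y(t)\ge0$. The travel time over a parameter interval $[a,b]$ is then
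$$y(b)-y(a)+\int_a^b(e-\gamma)\,dt. \tag{6}$$

By (3), on any interval $J$,
$$\int_J\Big(|\dot z-f_G|+\mathbf 1_{\{G\text{ slow}\}}\Big)dt\le C\delta,\qquad\delta\doteq\Big(|J|\int_Je\,dt\Big)^{1/2}, \tag{7}$$
where $G$ is the cell containing $z(t)$. If $\delta/|J|$ is small, every time in $J$ is within $O(\delta)$ of a time spent in a fast cell. In that case all nine coordinates of $z$ are $\ge-C\delta$ on $J$.

**Lemma 3.** *Let $R=|z(t_*)|>0$ be small. Assume that $z_1z_2z_3\ge R^4/2$ at time $t_*$, and that*
$$\int_{t_*-4R}^{t_*}e\,dt\le R^8 .$$
*Then there are integers $p,q$ such that*
$$1\le q\le C\log(1/R),\qquad\big|\Omega(y(t_*))-p/q\big|\le CR .$$

*Proof.* We use (7) on $J=[t_*-4R,t_*]$, where $\delta\le2R^{9/2}$. At time $t_*$, each of $z_1,z_2,z_3$ has modulus at least $R^2/2$, and is therefore positive.

**1.** (The rotors start from rest). Let $t_0\in J$ be the smallest time such that, on $]t_0,t_*]$, we have $z_1>0$ and the cell of type I is not visited. On this interval the only possible fast cells have type II or III. Along both, $z_2+z_3$ increases at unit rate and $z_1$ does not increase. Hence
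$$t_*-t_0\le2R+O(\delta)<4R,\qquad z_1\ge R^2/3\quad\text{on }[t_0,t_*].$$
By the minimality of $t_0$, the point $z(t_0)$ lies in the closure of the cell of type I. Thus at time $t_0$ we have $z_2=z_3=0$, and both rotors are parked.

**2.** (The rotors return to rest). Let $t_1$ be the last time in $[t_0,t_*]$ when $z_3=0$. Then $t_*-t_1\ge cR^2$, and the only fast cells visited during $]t_1,t_*]$ have type III. At time $t_1$ the rotors are therefore within $O(\delta)$ of being parked, and $z_2(t_1)=z_2(t_*)+O(\delta)$.

Since $z_3(t_0)=z_3(t_1)$, the time spent in type III during $[t_0,t_1]$ is $O(\delta)$. On this interval the curve is thus in type II, except for a set of times of measure $O(\delta)$. Consequently $t_1-t_0\ge R^2/3$, and on $[t_0,t_1]$
$$R^2/4\le r\le CR,\qquad\int|\dot r-1|\,dt=O(\delta).$$

**3.** (Counting turns). The number $I\doteq\int_{t_0}^{t_1}dt/(r\log8)$ therefore satisfies $cR\le I\le C\log(1/R)$. The phases are defined throughout $[t_0,t_1]$, with Lipschitz constant $O(R^{-2})$ with respect to $z$.

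By Steps 1 and 2, their increments are within $O(\delta/R^2)$ of integers $q$ and $p$. From (5) and (7) we obtain
$$q=I+O(R^{5/2}),\qquad p=\Omega(y(t_*))\,I+O(RI)+O(R).$$
Since $I\ge cR$, the first relation gives $q\ge1$. The conclusion follows. □

**Lemma 4.** *There is a constant $L$ such that, on every compact interval $J$ with $|J|\ge L\max_J|z|$,*
$$\min_J|z|\le L\int_Je\,dt .$$

*Proof.* We fix a large $L_1$, and then $L$ much larger than $L_1$. Assume $\min_J|z|>0$.

Start at the midpoint of $J$. Whenever there is a time within distance $L_1|z|$ of the current one at which $|z|$ is less than half its current value, move to that time. This process stays inside $J$ and stops at some $t'$. Setting $R=|z(t')|$, we have
$$|z|\ge R/2\qquad\text{on }J'=[t'-L_1R,\,t'+L_1R]\subset J .$$
Suppose that $\int_Je<R/L$. Then (7) holds on $J'$ with $\delta\le R\sqrt{2L_1/L}$, which is as small a multiple of $R$ as we wish.

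CASE 1: Type V is not visited during $[t'-4R,t']$. Along types I–IV, the function $z_1+z_2+2z_3$ increases at unit rate. At time $t'$ it is thus at least $4R-O(\delta)$. But it is also at most $\sqrt6\,R$, a contradiction.

CASE 2: Type V is visited at some $t''\in[t'-4R,t']$. Afterwards, as long as $z_3>0$, the only possible fast cells have type III, IV or V. On these cells the rotors are parked and $r$ does not increase. Hence $|z|=z_3+O(\delta)$, so that $z_3\geq R/3$ up to the end of $J'$.

Along these three types, $2z_1+2z_2+z_3$ decreases at unit rate. Its value at $t''$ is at most $CR$, with $C$ independent of $L_1$. For $L_1>C+1$ this is again a contradiction. □

### 3.2. Proof of Theorem 1

For $\nu>0$ consider the closed set
$$\mathcal D_\nu\doteq\big\{y\,;\ |\Omega(y)-p/q|\ge\nu q^{-3}\ \text{ for all }p\in\mathbb Z,\ q\ge1\big\}.$$
The union of these sets has full measure. Hence a.e. $y_*$ is a density point of some $\mathcal D_\nu$. We fix such $y_*$ and $\nu$, and allow constants to depend on $\nu$.

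Let $x:[0,S]\to\mathbb R^8$ be an optimal trajectory from $x^-$ to $x^+$, reparametrized as above. Then $S\le C\ell$. We extend it to negative times by the segment from $(y_*-\ell,0)$ to $x^-$, preceded by forward motion along $Y$. This adds at most $C\ell^{100}$ to $\int e$.

Compare (6) with the path which goes straight to $Y$, follows $Y$, and goes straight back. Whenever $0\le a<b\le S$ and $y(a)\le y(b)$, we obtain
$$\int_a^b(e-\gamma)\,dt\le C\big(|z(a)|+|z(b)|\big). \tag{8}$$

**1.** (Little is gained near a Diophantine point). Let $h$ be small and $\bar y\in\mathcal D_\nu$. Assume that $|y-\bar y|\le h$ and $|z|\le\rho\le h$ on $[a,b]\subset[0,S]$. We claim that
$$\int_a^b\Big(e+\frac{|z|^{10}}9\Big)dt\le\int_a^b(e-\gamma)\,dt+4\rho^2\int_{a-4\rho}^be\,dt+h^{100}. \tag{9}$$

Fix $t\in[a,b]$ with $R=|z(t)|>0$. If $z_1z_2z_3<R^4/2$, then $\gamma+R^{10}/9\le0$. Otherwise $\gamma+R^{10}/9\le R^9$, and there are two possibilities.

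- If $\int_{t-4R}^te>R^8$, then $R^9\le\rho\int_{t-4\rho}^te$. Integration in $t$ gives the middle term on the right of (9).
- If not, Lemma 3 yields $\nu q^{-3}\le Ch$ with $q\le C\log(1/R)$. Hence $R\le\exp(-ch^{-1/3})$, which gives the last term.

**2.** (A global bound). Apply (8) and (9) on $[0,S]$, with $\bar y=y_*$ and $\rho=h=C\ell$. The part of the middle term over $[0,S]$ is absorbed on the left, so that
$$\int_0^S\big(e+|z|^{10}\big)\,dt\le C\ell^{100}. \tag{10}$$

**3.** (Diophantine points lie on the highway). Let $t_0\in[\ell^2,S-\ell^2]$ satisfy $y(t_0)\in\mathcal D_\nu$. We claim that $z(t_0)=0$. Define
$$\mathcal E(h)\doteq\int_{t_0-h}^{t_0+h}\big(e+|z|^{10}\big)\,dt .$$
By (10), the inequality $\mathcal E(h)\le h^{33}$ holds for $h=\ell^2$. Assume that it holds for some $h\le\ell^2$. Since $z(\cdot)$ is uniformly Lipschitz,
$$|z(t)|\le\rho\doteq Ch^3\qquad\text{for }|t-t_0|\le h/2. \tag{11}$$

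Each of the two intervals where $h/8\le|t-t_0|\le h/4$ contains at least $ch^{-2}$ disjoint subintervals of length $L\rho$. On one of these, $\int e\le Ch^{35}$. Lemma 4 thus provides times $a<t_0<b$, one in each interval, with
$$|z(a)|+|z(b)|\le Ch^{35}.$$
Moreover, $y(b)-y(a)\geq h/4-h^{33}>0$. Using (8) and (9) with $\bar y=y(t_0)$, we find
$$\mathcal E(h/8)\le Ch^{35}\le(h/8)^{33},$$
provided $\ell$ is small. By induction, (11) holds for arbitrarily small $h$. This proves the claim.

**4.** (Proof of (i)). Let
$$\mathcal D'\doteq\mathcal D_\nu\cap[y_*-\ell+2\ell^2,\ y_*+\ell-2\ell^2].$$
By Step 3, the trajectory passes through every point of $\mathcal D'\times\{0\}$. Since $|\dot y|\le1$, the set $\{t\,;\ z(t)=0\}$ has measure at least $|\mathcal D'|=2\ell(1-o(1))$. Its measure in the original time variable is the same, because $\gamma(0)=0$. On the other hand, $T(x^-,x^+)\le2\ell+C\ell^{100}$.

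By Lemma 2, no arc of an optimal trajectory is contained in $Y$. The above set therefore has empty interior, and consists of switching times.

**5.** (Proof of (ii)). Take $x^\pm=(y_*\pm\ell,0)$, and set $\phi(y)=y-T\big(x^-,(y,0)\big)$. By Lemma 2, $\phi$ is strictly increasing.

If $y<y'$ belong to $\mathcal D'$, an optimal trajectory from $x^-$ to $x^+$ passes through $(y,0)$ and then through $(y',0)$. Between these points $|z|\le C(y'-y)$. Hence, by (6),
$$\phi(y')-\phi(y)=y'-y-T\big((y,0),(y',0)\big)\le C(y'-y)^{10}.$$
If $\phi$ were definable, it would be differentiable outside a finite set, with $\phi'=0$ at infinitely many points of $\mathcal D'$. Then $\phi'$ would vanish on an interval, contradicting strict monotonicity. □

## 4. Polynomial systems with a prescribed singular set

By a Cantor set we mean a compact, perfect, nowhere dense set $K\subset[0,1]$ which contains $0$ and $1$. Its *gaps* are the components of $[0,1]\setminus K$. The notation of this section is independent of the previous ones.

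**Theorem 2.** *There exist a polynomial vector field $f$ and constant vectors $\mathbf g_1,\mathbf g_2$ on $\mathbb R^{56}$ with the following property. For every Cantor set $K$ and every measurable $\varphi:K\to[-1,1]$, there are two points which are joined by exactly one trajectory of*
$$\dot{\mathbf x}=f(\mathbf x)+u_1\mathbf g_1+u_2\mathbf g_2,\qquad|u_1|\le1,\quad|u_2|\le1. \tag{12}$$
*This trajectory is defined on $[0,1]$, and its control satisfies:*

*(i) $u_1$ is continuous, is analytic on each gap, and is not $C^\infty$ in any neighborhood of any point of $K$;*

*(ii) $u_2=\varphi$ a.e. on $K$, and $u_2=0$ on the gaps.*

*In particular, for $\varphi=0$, $u_1$ is the unique time-optimal control between two points for the single-input system $\dot{\mathbf x}=f(\mathbf x)+u_1\mathbf g_1$, $|u_1|\le 1$.*

The initial point will store the list of gaps of $K$. A trajectory can make an excursion over a time interval only if that interval is on the list. To reach the terminal point, it must make all the listed excursions.

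### 4.1. An equation which recognizes a given compact set

For $A>0$, $\lambda=(\lambda_0,\dots,\lambda_3)\in[0,1]^4$ and $\tau>0$, set
$$E=e^{A\tau^2},\qquad w_j=e^{i\lambda_j(E-1)}\quad(0\le j\le3),\qquad w_4=e^{2\pi i\tau}. \tag{13}$$
For $p\in[-1,1]^3$ define
$$g(p,\tau)\doteq\Big[\sum_{j=1}^3(p_j-\operatorname{Im}w_j)^2-\operatorname{Im}w_0\Big]+E^4|w_4-1|^2. \tag{14}$$

**Lemma 5.** *One can fix $A$ so that, for every nonempty compact $\mathcal S\subset[-1,1]^3$, there is $\lambda\in[0,1]^4$ such that:*

*(a) $g(p,\tau)\ge0$ for all $p$ and all $\tau\le1/2$;*

*(b) if $p\in\mathcal S$, then $g(p,\tau)\ge0$ for all $\tau>0$;*

*(c) if $p\in[-1,1]^3\setminus\mathcal S$, then $\liminf_{\tau\to\infty}g(p,\tau)<0$.*

*Proof.* **1.** (Prescribing phases). Let $\Phi_m=e^{Am^2}-1$ for $m\ge1$. Given angles $\theta_m$, choose $\delta_m\in[0,2\pi[$ recursively so that
$$\Phi_m\sum_{l\le m}\delta_l/\Phi_l\equiv\theta_m\pmod{2\pi}.$$
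Then $\mu=\sum_l\delta_l/\Phi_l$ satisfies $0\le\mu\le Ce^{-A}$. Modulo $2\pi$, the number $\mu\Phi_m$ differs from $\theta_m$ by at most $Ce^{-2Am}$. Each $\lambda_j$ will be a number of this form.

**2.** (Only times near integers matter). The bracket in (14) is at least $-1$, and the last term is at least $16E^4\operatorname{dist}(\tau,\mathbb Z)^2$. Since $\operatorname{Im}w_0\le\lambda_0A\tau^2E$, property (a) holds for large $A$.

For $\tau>1/2$, we have $g\ge0$ outside the sets
$$I_m\doteq\{\tau>1/2\,;\ |\tau-m|\le E(\tau)^{-2}/4\},\qquad m\geq1.$$
If $A$ is large and $\tau\in I_m$, then $A|m^2-\tau^2|\le A\tau E^{-2}\le1$. Hence $|E(m)-E(\tau)|\le2A\tau e^{-A\tau^2}$.

**3.** (The tests). By Steps 1 and 2, for $A$ large there are numbers $\varepsilon_m\in[0,1]$, tending to zero, with the following property. Given any $c_m\in[-1,1]^3$ and $\rho_m\in[-1,1]$, we can choose $\lambda$ so that the bracket in (14) is within $\varepsilon_m$ of $|p-c_m|^2-\rho_m$, for all $m$, all $\tau\in I_m$ and all $p\in[-1,1]^3$.

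Take $(c_m)$ dense in the cube, and
$$\rho_m=\min\{1,\operatorname{dist}(c_m,\mathcal S)^2\}-\varepsilon_m .$$
Then (b) holds. Along a subsequence with $c_m\to p$, we have $g(p,m)\to-\min\{1,\operatorname{dist}(p,\mathcal S)^2\}$. This gives (c). □

We now compress the half line $\tau>0$ into a time interval $]a,b[$. Consider the independent variables
$$\xi=(t,\ a,b,c,\ \lambda,\ \alpha,\beta,\ E,\ w_0,\dots,w_4,\ \eta_1,\eta_2)\in\mathbb R^d,\qquad d=23,$$
where $w_j\in\mathbb C\simeq\mathbb R^2$. Write $p=(a,b,c)$, and introduce the polynomials
$$\tau=(t-a)\beta,\qquad\sigma=\alpha^2+\beta^2+E^2,$$
$$g_1=(5A+4\pi^2)\,\tau^2(1+E^2)-(E-1)^2-\sum_{j=0}^4|w_j-1|^2 .$$
Let $g_2$ be the right hand side of (14), regarded as a polynomial in $\xi$.

Define a polynomial vector field $X$ by keeping $p,\lambda$ constant and setting
$$\dot t=1,\qquad\dot\alpha=-\alpha^2,\qquad\dot\beta=\beta^2,\qquad\dot E=2A\tau(b-a)\beta^2E,$$
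$$\dot w_j=i\lambda_j\dot E\,w_j\ \ (j\le3),\qquad\dot w_4=2\pi i(b-a)\beta^2w_4,\qquad\dot\eta_l=-\eta_l^2\,X(\sigma g_l).$$
The last equation is not circular, because $\sigma g_l$ does not involve $\eta_1,\eta_2$. Let $\mathcal V$ be the real algebraic set
$$\alpha(t-a)=\beta(b-t)=\eta_1(1+\sigma g_1)=\eta_2(1+\sigma g_2)=1. \tag{15}$$
Notice that $\sigma>0$ on $\mathcal V$. Solutions of $\dot\xi=X(\xi)$ will be parametrized by their first coordinate.

**Lemma 6.** *Let $\mathcal S$ be a nonempty compact subset of $\{0\le a\le b\le1,\ |c|\le1\}$, and let $\lambda$ be given by Lemma 5.*

*(i) For $p\in\mathcal S$ with $a<b$, formulas (13) and (15) define a solution $\xi_p:\,]a,b[\,\to\mathcal V$. It satisfies $|\xi_p|^2\le C\sigma$, with $C$ independent of $\mathcal S$ and $p$.*

*(ii) Conversely, let $\xi:\,]t_1,t_2[\,\to\mathcal V$ be a solution with parameter $\lambda$, with $|c|\le1$ and $0\le t_1<t_2\le1$. Assume that $\xi$ is unbounded near both endpoints, while $|\xi|/\sigma^k$ is bounded for some $k\geq1$. Then $(a,b)=(t_1,t_2)$, $p\in\mathcal S$ and $\xi=\xi_p$.*

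*Proof.* For the functions (13) we have
$$(E-1)^2\le A\tau^2E^2,\qquad|w_j-1|\le E-1\quad(j\le3),\qquad|w_4-1|\le2\pi\tau .$$
Hence $g_1\ge0$. By Lemma 5(b), also $g_2\ge0$. Thus $0<\eta_l\le1$, and (i) follows because $\sigma\ge1$.

To prove (ii), observe that $a,b\notin\,]t_1,t_2[$ by (15). Near an endpoint different from $a$ and $b$, the functions $\alpha,\beta,E$ would be bounded. Then $\sigma$ would be bounded, and so would $\xi$. Therefore $\{a,b\}=\{t_1,t_2\}$. It follows that $\tau=(t-a)/(b-t)$ runs monotonically over $]0,\infty[$, and that $\sigma\to\infty$ at both ends.

The moduli $|w_j|$ are constant, so $g_1>0$ for large $\tau$. Since $1+\sigma g_1$ never vanishes, we have $g_1>-1/\sigma$ throughout. As functions of $\tau$, the variables $E,w_j$ solve linear equations which are regular at $\tau=0$. Letting $\tau\to0$ in the inequality for $g_1$ shows that all their initial values equal 1. Hence they are given by (13).

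By Lemma 5(a), the nonvanishing function $1+\sigma g_2$ is positive for small $\tau$, and thus for all $\tau$. This yields $\liminf_{\tau\to\infty}g(p,\tau)\ge0$. By Lemma 5(c), $p\in\mathcal S$. In particular $a<b$, and $\xi=\xi_p$. □

### 4.2. Recovering the state from one output

Set $n=2d+1=47$. For a polynomial $P$ and an integer $k\ge1$, define on $U\doteq\{\xi\in\mathbb C^d\,;\ \sigma(\xi)\ne0\}$ the maps
$$h=P/\sigma^k,\qquad j=(h,Xh,\dots,X^{n-1}h).$$

**Lemma 7.** *For every $k$ there is a real polynomial $P$ of degree $2n$, with $P\ge(1+|\xi|^2)^n$ on $\mathbb R^d$, such that $j$ is an immersion and the following holds. There exist real polynomial maps $D:\mathbb R^n\to[0,\infty[$ and $\Psi:\mathbb R^n\to\mathbb R^d$ such that*
$$D(j(\xi))>0,\qquad\xi=\frac{\Psi(j(\xi))}{D(j(\xi))}\qquad\text{for all }\xi\in U\cap\mathbb R^d .$$

*Proof.* Let $\mathcal P$ be the space of complex polynomials of degree at most $2n$. The map $j=j_P$ depends linearly on $P\in\mathcal P$.

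**1.** (Injectivity). Given $\xi\ne\xi'$ in $U$, choose an affine function $\ell$ with $\ell(\xi)=1$ and $\ell(\xi')=0$. Consider the polynomials
$$\ell^n\cdot\big(t-t(\xi)\big)^m,\qquad0\le m<n. \tag{16}$$
For all of them, $j(\xi')=0$. Since $Xt=1$, their values $j(\xi)$ form a triangular matrix with diagonal entries $m!\,\sigma(\xi)^{-k}$.

The equation $j_P(\xi)=j_P(\xi')$ thus imposes $n$ independent linear conditions on $P$. As $n>2d$, the polynomials for which $j_P$ is not injective lie in a proper algebraic subset $\mathcal B_1\subset\mathcal P$.

If $P\notin\mathcal B_1$, we have more precisely
$$\xi,\xi_\nu\in U,\quad j(\xi_\nu)\to j(\xi)\qquad\Longrightarrow\qquad\xi_\nu\to\xi. \tag{17}$$
Indeed, suppose that a subsequence stays away from $\xi$. For $\xi'=\xi_\nu$, the functions $\ell$ can then be chosen with bounded coefficients. Suitable combinations $P_\nu$ of (16) satisfy
$$P_\nu\to0,\qquad j_{P_\nu}(\xi_\nu)=0,\qquad j_{P_\nu}(\xi)=j_P(\xi_\nu)-j_P(\xi).$$
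Hence $P+P_\nu\in\mathcal B_1$. This is impossible, because $\mathcal B_1$ is closed.

**2.** (Immersion). Fix $\xi\in U$ and a tangent vector $v\ne0$. In local coordinates where $X=\partial_t$, the operators $\partial_v\partial_t^m$, $0\le m<n$, are linearly independent. The functions $P/\sigma^k$ realize all $n$-jets at $\xi$. Thus $dj_P(\xi)v=0$ imposes $n$ independent conditions on $P$. As before, $j_P$ is an immersion for all $P$ outside a proper algebraic subset $\mathcal B_2$.

We choose a real $P\notin\mathcal B_1\cup\mathcal B_2$ close to $2(1+\sum\xi_i^2)^n$.

**3.** (A local rational inverse). Let $\Gamma$ be the closure of the graph of $j$ in $\mathbb{CP}^d\times\mathbb C^n$; the Euclidean and Zariski closures agree. The projection $\Gamma\to\mathbb C^n$ is proper. By (17), its fiber over $j(\xi)$ is the single point $(\xi,j(\xi))$.

A proper morphism of varieties is finite over a Zariski neighborhood of any point with finite fiber. Hence the local ring of $U$ at $\xi$ is a finite module over the local ring of $\mathbb C^n$ at $j(\xi)$. A finite local homomorphism of Noetherian local rings is onto if it is bijective on residue fields and onto on cotangent spaces [12, Lemma II.7.4]. By Step 2, this applies here.

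We thus obtain polynomial maps $D_\xi,\Psi_\xi$ with
$$D_\xi(j(\xi))=1,\qquad\Psi_\xi(j(\xi'))=D_\xi(j(\xi'))\,\xi'\quad\text{for all }\xi'\in U.$$

**4.** (A global inverse). For real $\xi$, we can replace the coefficients of $D_\xi,\Psi_\xi$ by their real parts. By the Hilbert basis theorem, there are finitely many such pairs $(D_l,\Psi_l)$ for which the functions $D_l\circ j$ have no common zero in $U\cap\mathbb R^d$. Take $D=\sum D_l^2$ and $\Psi=\sum D_l\Psi_l$. □

### 4.3. Proof of Theorem 2

**1.** (Choice of the output). We have $X^mh=P_m/\sigma^{k+m}$, where $P_0=P$ and
$$P_{m+1}=\sigma XP_m-(k+m)P_mX\sigma .$$
For $m\le n+1$, the degree of $P_m$ is at most $2n+(n+1)(1+\deg X)$, whatever the value of $k$. We take $k$ equal to this number, and then choose $P,D,\Psi$ by Lemma 7.

By Lemma 6(i), there is a constant $L$, independent of $\mathcal S$ and $p$, such that along every $\xi_p$
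$$|X^mh|\le L/\sigma\le L\min\{t-a,\,b-t\}^2,\qquad0\le m\le n+1. \tag{18}$$

**2.** (The system). The state is
$$\mathbf x=(y,\lambda,v,x_0,\dots,x_n,q_1,q_2)\in\mathbb R^{56}.$$
Write $D=D(x_0,\dots,x_{n-1})$, and similarly for $\Psi$. Where $D\ne0$, put $\hat\xi=\Psi/D$ and consider the equations
$$\begin{gathered}\hat\xi\in\mathcal V,\qquad t(\hat\xi)=y,\qquad\lambda(\hat\xi)=\lambda,\qquad c(\hat\xi)=v,\\ \sigma(\hat\xi)^{k+m}x_m=P_m(\hat\xi)\qquad(0\le m\le n).\end{gathered} \tag{19}$$
Multiplying these equations by a high power of $D$ and summing their squares, we obtain a polynomial $Q\ge0$. It vanishes exactly where $D=0$ or (19) holds. The system (12) is
$$\begin{gathered}\dot y=1,\qquad\dot\lambda=0,\qquad\dot v=u_2,\qquad\dot q_1=Q,\qquad\dot q_2=D,\\ \dot x_m=x_{m+1}\quad(m<n),\qquad\dot x_n=Lu_1.\end{gathered} \tag{20}$$
It does not depend on $K$ or $\varphi$.

**3.** (The trajectory). Given $K$ and $\varphi$, let $v^*(t)=\int_{K\cap[0,t]}\varphi$. Define
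$$\mathcal S\doteq\big\{(a,b,v^*(a))\,;\ ]a,b[\text{ is a gap}\big\}\cup\big\{(a,a,c)\,;\ 0\le a\le1,\ |c|\le1\big\}.$$
This set is compact, since the lengths of the gaps tend to zero. Choose $\lambda$ by Lemma 5.

For $m\le n+1$, set $x^*_m=X^mh(\xi_p)$ on the gap corresponding to $p$, and $x^*_m=0$ on $K$. By (18), these functions are continuous, and $\dot x^*_m=x^*_{m+1}$ everywhere for $m\le n$. Together with $y=t$, $\lambda$ and $v^*$, they determine a trajectory of (20) with $q_1(0)=q_2(0)=0$. Its controls are
$$u_1=x^*_{n+1}/L,\qquad u_2=\varphi\mathbf 1_K .$$

On the gaps, $D>0$ and (19) holds. By continuity, $Q=0$ on all of $[0,1]$. Since (19) forces $x_0=h(\hat\xi)>0$, we must have $D=0$ on $K$.

The control $u_1$ is analytic on each gap. Suppose that it were $C^\infty$ near a point of $K$. Since $K$ is perfect, $x^*_0$ would vanish to infinite order at all nearby points of $K$, including the left endpoint $a$ of some gap. But
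$$x^*_0(t)\ge\sigma^{-k}\ge c_0(t-a)^{2k}\qquad\text{as }t\downarrow a,$$
with $c_0>0$. This proves (i) and (ii).

**4.** (Uniqueness). Consider any trajectory of (20) with the same endpoints. Its duration is 1, and $q_1(1)=0$ implies $Q\equiv0$ along it.

Let $]t_1,t_2[$ be a component of the set of times where $D>0$. There (19) holds, so
$$j(\hat\xi)=(x_0,\dots,x_{n-1}),\qquad dj(\hat\xi)\,\frac{d\hat\xi}{dt}=(x_1,\dots,x_n)=dj(\hat\xi)\,X(\hat\xi).$$
Since $j$ is an immersion, $\hat\xi$ is a solution of $\dot\xi=X(\xi)$ lying in $\mathcal V$.

This solution is unbounded near each endpoint. Otherwise it would have a limit point in $\mathcal V$, and $D$ would be positive at that endpoint. Moreover $|c|=|v|\le1$, and $|\hat\xi|/\sigma^k\le x_0$ is bounded. By Lemma 6(ii), $]t_1,t_2[$ is a gap of $K$. On this gap, $x_m=x^*_m$ and $v=v^*$.

Consequently, $q_2(1)$ is a sum of contributions from some collection of gaps. Each contribution is positive, and is the same as for the trajectory of Step 3. Since the two terminal values of $q_2$ agree, every gap occurs.

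The union of the gaps is dense. Hence $x_m=x^*_m$ and $v=v^*$ on $[0,1]$, and the two trajectories coincide. □

For one flat interface, the switching set itself can be prescribed.

**Corollary 1.** *There is a control system on $\mathbb R^{56}$, stratified by one hyperplane and polynomial on each stratum, which satisfies (H2), satisfies (H1) on bounded sets, and has the following property. Every Cantor set is exactly the set of switching times of the unique trajectory joining some pair of points.*

*Proof.* Use (20) on the two half spaces $x_0\ne0$. On the hyperplane $x_0=0$, replace $\dot x_0=x_1$ by $\dot x_0=0$.

At a point of the hyperplane where $x_1=0$, all three velocity sets agree. Where $x_1\ne0$, all velocities from the two sides have the same nonzero normal component. In both cases (H2) holds.

Step 4 above is unaffected, because (19) implies $x_0>0$. Finally, $x^*_0$ vanishes exactly on $K$. □

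**Remark 1.** Theorem 1 uses direction-dependent speeds and strata of codimension greater than one. It makes no assertion about isotropic speeds, or about a controllable problem with one smooth interface. Theorem 2 uses a drift and a failure of controllability, and does not address sub-Riemannian geodesics. We have not tried to minimize the dimensions 8 and 56.
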